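\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\P{\mathrm{P}}
\def\E{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Different beliefs about the service speed need not separate\\ strategic arrivals to a queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the order in which customers arrive to a single-server queue with opening and closing times when they disagree about the service speed. Ravner and Sakuma found that pessimists and optimists tend to arrive at separate times, and conjectured that with exponential service they never arrive simultaneously after the opening. We show that separation does not extend to general service times, even if the two beliefs differ only by a scale factor. For any two speeds and any load that the pessimists perceive as less than one, every way of sharing the acceptance period at a constant total rate is approximated by all equilibria of some large game with nearly exponential service times. For a Baire-generic service distribution with finite variance all of these patterns are limit points, so the equilibria have no fluid limit. For deterministic service, sufficiently close speeds and a small fixed load, every equilibrium of a large game switches between the types a number of times that is at least linear in the population. For deterministic service and arbitrary speeds we prove a bound that is linear in the length of the acceptance period, provided the population is small enough. Finally, we give an explicit game in which both types arrive throughout a common interval.
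\end{abstract}

\section{Introduction}

Customers who choose when to visit a service facility may disagree on how fast it works. Ravner and Sakuma \cite{RS} modeled this by an arrival game with a Poisson population of pessimists, who believe that service is slow, and optimists, who believe that it is fast. Each customer minimizes the waiting time expected under his own belief. Their central finding is that beliefs sort customers in time. In a non-degenerate equilibrium of their fluid model all pessimists come before all optimists \cite[Lemma 3]{RS}. For exponential service times they conjecture that the types never arrive simultaneously after the opening \cite[Conjecture 1]{RS}. Their computations for deterministic, geometric and mixed geometric service show mostly disjoint arrival intervals.

This suggests three stronger statements for the stochastic game with general service times: the types never arrive simultaneously, they take turns a bounded number of times, and their order in a large system is determined by the speeds and the population sizes. We show that all three are false. We always assume that the two beliefs are scaled copies of one distribution, so the customers disagree about speed and nothing else.

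Our large-system results concern loads that both types perceive as less than one. In this regime the fluid model has many equilibria without queues \cite[Theorem 2(vi)]{RS}. In the stochastic game waiting times are positive, and one might hope that this selects an order of arrival. We find that the outcome depends on fine features of the service distribution.

\vspace{2mm}
\noindent{\bf Main contributions.}
\begin{itemize}
\item \textit{Every order of arrival:} Fix any two speeds, any proportions of the types and any load below one. Every division of the acceptance period between the types, at a constant total rate, is approximated by all equilibria of a large game whose service time is hyperexponential and arbitrarily close to exponential (Theorem \ref{thm:any}). The service distribution depends on the division and on the size of the game.
\item \textit{No fluid limit:} For the same parameters and a Baire-generic fixed service distribution with finite variance, the limit points of the equilibria are exactly these divisions (Theorem \ref{thm:generic}).
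\item \textit{A linear lower bound:} With deterministic service, close speeds and a small fixed load, every equilibrium of a large game has a number of single-type phases at least linear in the population. The types then arrive in nearly equal proportions until the minority is exhausted (Theorem \ref{thm:det}). For any two speeds, a bound linear in the length of the acceptance period holds once the population is small enough (Theorem \ref{thm:light}).
\item \textit{Simultaneous arrivals:} An explicit game with speed ratio two has a continuum of equilibria in which both types arrive throughout a common interval (Proposition \ref{prop:overlap}).
\end{itemize}
These results limit the possible extensions of \cite[Conjecture 1]{RS}. They neither prove nor refute it for exponential service.

\vspace{2mm}
\noindent{\bf Background and related literature.}
The arrival game was introduced by Glazer and Hassin \cite{GH}, and the version without early arrivals by Hassin and Kleiner \cite{HK}. For homogeneous customers, Juneja and Shimkin \cite{JS} proved uniqueness and convergence to the fluid equilibrium in a model with exponential service and tardiness costs. General service times were treated in \cite{B} and, in discrete time, in \cite{SMF}. See \cite{HR} for a survey.

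Sorting is also the usual outcome when customers differ in their costs. In a single fluid queue the classes arrive on consecutive intervals \cite{JJS}, and a unique departure order was recently established for a bottleneck with parametric heterogeneity \cite{BBR}. The closest examples of a different behavior are due to Bandyopadhyay and Juneja \cite{BJ}. In their fluid networks of two queues with class-dependent routes, classes may overlap and one class may use separate intervals. We know of no earlier example of simultaneous arrivals after the opening, or of an unbounded number of phases, in the stochastic continuous time model of \cite{RS}.

We use the perturbation formula for Poisson processes \cite{MZ,L}, a light-traffic expansion in the spirit of \cite{RSi}, the weighted contraction argument of Hairer and Mattingly \cite{HM}, and standard spectral methods for delay equations \cite{DGVW}. Theorem \ref{thm:any} resembles, in its conclusion, the result of Weinstein and Yildiz \cite{WY} that small changes in higher-order beliefs can select any rationalizable action.

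\vspace{2mm}
\noindent{\bf Paper organization.}
Section \ref{sec:model} defines the game and derives the basic properties of its equilibria. Section \ref{sec:near} treats nearly exponential and generic service times, and Section \ref{sec:det} treats deterministic service times. Section \ref{sec:overlap} gives the example of simultaneous arrivals, and Section \ref{sec:conc} concludes. Two technical lemmas are proved in the appendices.

\section{Model and Preliminaries}\label{sec:model}

A single FCFS server opens empty at time $0$ and admits customers during $[0,T]$. Ties are broken at random. The number of customers of type $i\in\{a,b\}$ is Poisson with mean $\lambda_i=\alpha_i\lambda$, where $\alpha_a,\alpha_b>0$ sum to one. We write $\alpha=\min\{\alpha_a,\alpha_b\}$. Let $X>0$ have distribution $G$ and mean one. Type $i$ believes that all service times are iid copies of $\chi_iX$, where
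\[
\chi_a=1,\qquad \chi_b=\beta\in(0,1).
\]
Thus $r=\lambda/T$ is the load perceived by the pessimists. Letting $T\to\infty$ with $r,\beta,\alpha_a$ fixed is the fluid scaling of \cite[Section 4]{RS}, after a change of time unit.

If type $i$ uses the arrival distribution $F_i$, arrivals form a Poisson process with intensity measure $A=\lambda_aF_a+\lambda_bF_b$. We write $A[s,t]$ for the mass of $[s,t]$, and $A(t)$ for the mass of $(-\infty,t]$. Let $\Sigma[s,t]$ be the sum of the copies of $X$ that arrive in $[s,t]$. The workload under belief $i$ is
\begin{equation}\label{eq:V}
V_i(t)=\sup_{s\le t}\{\chi_i\Sigma[s,t]-(t-s)\}.
\end{equation}
With $d_i(t)=\P(V_i(t)>0)/\chi_i$, the expected waiting time of a type $i$ customer arriving at $t$ is
\begin{equation}\label{eq:w}
w_i(t)=\E V_i(t)-\tfrac12\chi_iA(\{t\}),\qquad \E V_i(t)=\chi_i\Big(A(t)-\int_0^td_i(s)\dd s\Big).
\end{equation}
The expected busy time $\chi_i\int_0^td_i$ is continuous under weak convergence of $(F_a,F_b,G)$, uniformly in $t\le T$. Indeed, the finitely many arrival times and job sizes can be coupled so that they converge almost surely.

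\begin{definition}
A profile $F=(F_a,F_b)$ is an equilibrium if, for each $i$, $w_i$ equals $C_i:=\inf_{[0,T]}w_i$ at $F_i$-almost every time. Its number of phases is the least $n$ such that $(0,T]$ can be divided into $n$ intervals, each carrying positive mass of at most one type. It is infinite if there is no such division.
\end{definition}

\begin{definition}
A share function is a measurable $\varphi:[0,1]\to[0,1]$ with $\int_0^1\varphi=\alpha_a$. The distance of a profile from $\varphi$ is
\[
\dist(F,\varphi)=\max_{0\le\tau\le1}\Big\{\Big|\alpha_aF_a(\tau T)-\int_0^\tau\varphi\Big|+\Big|\alpha_bF_b(\tau T)-\int_0^\tau(1-\varphi)\Big|\Big\}.
\]
\end{definition}

The first lemma extends the description in \cite[Section 3]{RS} to general service times.

\begin{lemma}\label{lem:structure}
An equilibrium exists. In every equilibrium $m:=A(0)>0$, $\max_iC_i/\chi_i=m/2$, and
\begin{equation}\label{eq:fix}
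A(t)=\max\Big\{m,\ \max_i\Big(\frac{C_i}{\chi_i}+\int_0^td_i(s)\dd s\Big)\Big\},\qquad 0\le t\le T.
\end{equation}
There is $t_0\in(0,T]$ such that nobody arrives in $(0,t_0]$. On $(t_0,T]$ we have $\min_i(w_i-C_i)=0$, and $A$ has a density $\Lambda$ with $\Lambda\in\{d_a,d_b\}$ and $0<\Lambda\le1/\beta$ almost everywhere.
\end{lemma}
\begin{proof}
For existence, restrict $\lambda_iF_i$ to an atom at $0$ and a density at most $2/\beta$. These strategy sets are convex and compact in the uniform norm of the cdf, and $w_i$ depends continuously on the profile. By the Kakutani--Fan--Glicksberg theorem there is a profile in which each $F_i$ minimizes the integral of $w_i$ over its strategy set. For this profile there is a level $c_i\le w_i(0)$, with equality if $F_i(0)>0$, such that the density is maximal on $\{w_i<c_i\}$ and zero on $\{w_i>c_i\}$. On $\{t>0:w_i(t)<c_i\}$ we have $w_i'\ge2\chi_i/\beta-1>0$, whereas $w_i(0+)=2w_i(0)\ge c_i$. This set is therefore empty, and the profile is an equilibrium.

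Now take any equilibrium. An atom at $t>0$ would give $w_i(t-)<w_i(t)$ for both types, so $A$ and $w_i$ are continuous on $(0,T]$. For $A$-almost every $t$, every interval $(t-\epsilon,t]$ has positive mass, and then $w_i(t)>0$. Hence $C_i>0$. Also $C_i\le w_i(0)=\chi_im/2$, so $m>0$, and equality holds for a type that uses the opening.

The function $\psi=\min_i(w_i-C_i)/\chi_i$ is nonnegative on $(0,T]$, with $\psi(0+)=m/2$. Nobody arrives where $\psi>0$, so $\psi$ is nonincreasing there. Thus $\psi$ is positive before some $t_0$ and zero on $(t_0,T]$. By \eqref{eq:w} this gives \eqref{eq:fix}, so $A$ is $1/\beta$-Lipschitz on $[0,T]$. Finally, $w_i'=\chi_i(\Lambda-d_i)$ vanishes almost everywhere on $\{w_i=C_i\}$, and $d_i>0$ there because $C_i>0$.
\end{proof}

If $A[s,t]\le A'[s,t]$ for all $s\le t$, then $V_i(t)$ is stochastically smaller under $A$ than under $A'$. This follows from \eqref{eq:V}, since $s\mapsto\Sigma[s,t]$ is a unit-rate compound Poisson process evaluated at $A[s,t]$. We compare with constant arrival rates $R<1$, for which the stationary mean workload is
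\[
h_i(R)=\frac{R\chi_i^2\,\E X^2}{2(1-R\chi_i)}.
\]

\begin{lemma}\label{lem:bounds}
Let $r<1$ and $\E X^2<\infty$. Every equilibrium has the following properties.
\begin{enumerate}
\item[(i)] $C_i\le h_i(r)$ and $m\le2h_a(r)$.
\item[(ii)] Suppose that, for both $i$, the queue with arrival rate $R$ and an empty start has mean workload greater than $C_i$ at time $L$. Then $A[s,t]\le R(t-s)+m+L/\beta$ for all $s\le t$.
\item[(iii)] If $T\to\infty$ with $G,r,\beta$ fixed, then $A(\tau T)/T\to r\tau$ uniformly in $\tau\in[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $t$ minimize $A(t)-rt$ on $[0,T]$. The minimum is at most $0$, so $t>0$ and $A[s,t]\le r(t-s)$ for all real $s\le t$. Therefore $C_i\le w_i(t)\le h_i(r)$. The bound on $m$ follows from $h_b/\beta\le h_a$.

(ii) Let $(s,t)$ maximize $A(t)-A(s)-R(t-s)$ over $0\le s\le t\le T$, and suppose that the maximum is positive. Then $t>t_0$, and $A[s',t]\ge R(t-s')$ for $s\le s'\le t$. If $t-s\ge L$, comparison gives $w_i(t)>C_i$ for both types, contrary to Lemma \ref{lem:structure}. So $t-s<L$ and the maximum is at most $L/\beta$.

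(iii) For $R\in(r,1)$, part (i) allows us to choose $L$ independently of $T$. Apply (ii) to $[0,\tau T]$ and $[\tau T,T]$, use $A(T)=rT$, and let $R\downarrow r$.
\end{proof}

By (iii), every limit point of the rescaled equilibria is described by a share function.

We also use the following formula \cite{MZ}, \cite[Equation (1.3)]{L}. Let $\Psi$ be $V_i(t)$ or $\mathbf 1(V_i(t)>0)$, and let $\Delta_s\Psi$ be its increase when an independent job is added at time $s$. For finite intensity measures $A,A'$,
\begin{equation}\label{eq:pert}
\E_A\Psi-\E_{A'}\Psi=\int_{(-\infty,t]}\bar\E[\Delta_s\Psi]\,(A-A')(\mathrm ds),\qquad \bar\E=\int_0^1\E_{vA+(1-v)A'}\dd v .
\end{equation}
We apply it with $A'(\mathrm ds)=R\dd s$ on the whole line. This case follows by restricting $A'$ to $[-n,t]$ and letting $n\to\infty$, because in both of our applications the integrand decays exponentially in $t-s$, uniformly in $n$.

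\section{Nearly exponential service times}\label{sec:near}

We add very rare long jobs to a given service distribution. Such a job delays later customers until the spare capacity has absorbed it, and the two types disagree on how long this takes. We will show that this effect determines the order of arrival, and that it can be given any shape.

Two lemmas are needed. The first says that a function which nearly equals an average of its own past is nearly constant. Its proof is in Appendix \ref{app:A}.

\begin{lemma}\label{lem:avg}
Given $\gamma,K>0$ and a function $c(\cdot)>0$, there are $\theta,K'>0$ with the following property. For each $s\le t$ let $S_s>0$ be a random variable with $\E e^{4\gamma S_s}\le K$ and with density at least $c(L)$ on $(0,L)$ for every $L$. Let $D$ be measurable and $\delta>0$. Suppose that for all $s,s'\le t$,
\[
|D(s)-D(s')|\le K(1+|s-s'|),\qquad |D(s)-\E D(s-S_s)|\le\delta e^{\theta(t-s)}.
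\]
Then $|D(t)-D(t-g)|\le K'\delta e^{\gamma g}$ for all $g\ge0$.
\end{lemma}

\begin{lemma}\label{lem:cone}
Let $c,\vartheta,\tau_0\in(0,1)$. The functions
\[
\tau\mapsto q_0+\sum_{j=1}^nq_j\big(e^{-x_j\tau}-c\,e^{-\vartheta x_j\tau}\big),\qquad q_0\in\mathbb R,\quad q_j,x_j>0\ \ (j\ge1),
\]
are dense in $C[\tau_0,1]$.
\end{lemma}
\begin{proof}
Their closure is a convex cone. If it is not the whole space, the Hahn--Banach theorem gives a nonzero signed measure on $[\tau_0,1]$ whose Laplace transform $\mathcal L$ satisfies $\mathcal L(x)\ge c\mathcal L(\vartheta x)$ for all $x>0$. Choose $\nu>0$ with $\vartheta^\nu=c$. The integral $\int_0^\infty\mathcal L(x)x^{\nu-1}\dd x$ converges absolutely, and a change of variable gives
\[
\int_0^\infty\big(\mathcal L(x)-c\mathcal L(\vartheta x)\big)x^{\nu-1}\dd x=0 .
\]
So $\mathcal L(x)=c\mathcal L(\vartheta x)$ for all $x>0$. Iterating, $\mathcal L(x)=c^n\mathcal L(\vartheta^nx)\to0$. The measure is then zero, a contradiction.
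\end{proof}

\begin{theorem}\label{thm:any}
Fix $\beta,r,\alpha_a\in(0,1)$. Let $X_0>0$ have mean one, unbounded support and a finite exponential moment. For every share function $\varphi$ and every $\varepsilon>0$ there is a finite mixture of exponentials $Y$ with the following property. If
\[
X=\begin{cases}TY&\text{with probability }T^{-3},\\ c_TX_0&\text{otherwise},\end{cases}
\]
where $c_T=1+O(T^{-2})$ is chosen so that $\E X=1$, then for all large $T$ every equilibrium satisfies $\dist(F,\varphi)<\varepsilon$.
\end{theorem}

\begin{remark}
If $X_0$ is exponential, then $X$ is hyperexponential and converges to $X_0$ in total variation and in its first two moments. Taking $\varphi=\mathbf 1_{[\alpha_b,1]}$ puts almost all optimists before the pessimists. Taking $\varphi\equiv\alpha_a$ mixes the types evenly. Indicators of many intervals give arbitrarily many phases, each occupying a fixed fraction of the period.
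\end{remark}

\begin{proof}
We first take any finite mixture $Y$, and choose it in Step 5. All estimates are for $T\to\infty$ and are uniform over equilibria and times. Call the jobs $TY$ long. Let $X^0$, $V_i^0$ and $h_i^0$ be the job size, workload and stationary mean workload when long jobs are given size zero. In this proof $h_i$ refers to $X_0$. Then $h_i^0$ and its derivative converge to $h_i$ and $h_i'$ locally uniformly on $[0,1)$.

\smallskip\noindent\emph{Step 1: busy periods.}
Since $\E X^2\to\E X_0^2$, Lemma \ref{lem:bounds}(i) gives $C_i\le h_i(r)+o(1)$ and $m=O(1)$. For $R\in(r,1)$, the time $L$ in Lemma \ref{lem:bounds}(ii) can be chosen independently of large $T$, because the short jobs alone supply the required workload. Hence
\begin{equation}\label{eq:env}
A[s,t]\le R(t-s)+K_R,\qquad A(\tau T)=r\tau T+o(T),\qquad t_0=o(T).
\end{equation}
Fix $R_1\in(r,1)$ and consider $V_i^0$ under any intensity obeying the first bound with $R=R_1$. By Chernoff's inequality, the work arriving in $[s-n-1,s]$, together with one additional job, is at least $n+x$ with probability at most $Ke^{-\gamma(n+x)}$. Here $K,\gamma>0$ do not depend on $T$, $s$, $n\ge0$ or $x\ge0$. Summing over $n$ and enlarging $K$ gives the first two of the following facts.
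\begin{enumerate}
\item[(a)] $\E V_i^0(s)\le K$.
\item[(b)] The queue with one additional job is busy throughout $[s-v,s]$ with probability at most $Ke^{-\gamma v}$.
\item[(c)] $\P(V_i^0(s)=0)$ is bounded away from zero.
\end{enumerate}
For (c), note that $V_i^0(s-2K)\le2K$ with probability at least $1/2$, and require that nobody arrives in $(s-2K,s]$.

\smallskip\noindent\emph{Step 2: the effect of long jobs.}
Let $I_i(s,t)$ be the idle time of $V_i^0$ in $[s,t]$. Adding work $x$ at time $s$ raises the workload at $t$ by $(x-I_i(s,t))^+$. The idle time equals $t-s$, minus the work arriving in $(s,t]$, plus $V_i^0(t)-V_i^0(s)$. The arriving work has variance $O(T)$. So \eqref{eq:env} and (a) give
\[
\E\big|I_i(s,t)-(1-r\chi_i)(t-s)\big|=o(T),\qquad 0\le s\le t\le T.
\]
Long jobs form an independent Poisson process with intensity $T^{-3}A$. The event that there are two or more of them contributes $O(T^{-3})$ to the mean workload. Integrating over the position of a single long job, we get for $0<\tau\le1$
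\begin{equation}\label{eq:J}
w_i(\tau T)=\E V_i^0(\tau T)+\frac{J_i(\tau)+o(1)}T,\qquad J_i(\tau)=r\int_0^\tau\E\big(\chi_iY-(1-r\chi_i)v\big)^+\dd v .
\end{equation}

\smallskip\noindent\emph{Step 3: the short jobs are in a local steady state.}
Fix $\tau_0>0$, and let $\tau\in[\tau_0,1]$ and $t=\tau T$. Define $R=R(\tau)$ and $b_a,b_b$ by
\begin{equation}\label{eq:R}
b_i=h_i^0(R)+J_i(\tau)/T-C_i,\qquad \min\{b_a,b_b\}=0 .
\end{equation}
For large $T$ this has a unique solution, and $R(\tau)=r+o(1)$. Indeed, the minimum is continuous and strictly increasing in $R$. At any fixed $R>r$ it is eventually positive, since $C_i\le h_i(r)+o(1)$. At any fixed $R'<r$ it is eventually negative. Otherwise $C_i\le h_i(R')+o(1)$ for both types along a subsequence, and Lemma \ref{lem:bounds}(ii) gives $rT\le R''T+O(1)$ for $R''\in(R',r)$, which is impossible.

We claim that
\begin{equation}\label{eq:local}
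w_i(t)-C_i=b_i+o(1/T).
\end{equation}
Put $D(s)=A(s)-Rs$ and $\kappa_i=\chi_i\E X^0$. Apply \eqref{eq:pert} to $V_i^0(s)$ with $A'(\mathrm ds)=R\dd s$. The integrand at time $s-v$ is $\bar\E(\chi_iX^0-I_i(s-v,s))^+$, which decreases in $v$ from $\kappa_i$ to $0$. Write it as $\kappa_i\P(S_{i,s}\ge v)$. By Fubini's theorem,
\[
\E V_i^0(s)-h_i^0(R)=\kappa_iU_i(s),\qquad U_i(s):=D(s)-\E D(s-S_{i,s}).
\]
By (b) and the Cauchy--Schwarz inequality, the variables $S_{i,s}$ have uniformly exponential tails. The density of $S_{i,s}$ at $v$ is
\[
\kappa_i^{-1}\bar\P\big(V_i^0(s-v)=0,\ \chi_iX^0>I_i(s-v,s)\big)\ \ge\ \kappa_i^{-1}\bar\P\big(V_i^0(s-v)=0\big)\,\P(\chi_iX^0>v).
\]
By (c) and the unbounded support of $X_0$, this is uniformly positive on bounded intervals. Thus the $S_{i,s}$, and all mixtures of their laws, meet the assumptions of Lemma \ref{lem:avg} with constants independent of $T$. So does $D$, as far as the first inequality there is concerned.

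For $s\in[t-\sqrt T,t]$ we have $s>t_0$, and \eqref{eq:J} gives
\[
w_i(s)-C_i=b_i+\kappa_iU_i(s)+o(1/T).
\]
One type has $w_i(s)=C_i$, and hence $U_i(s)\le o(1/T)$. One type has $b_i=0$, and hence $U_i(s)\ge-o(1/T)$. Therefore some mixture $S_s$ of the laws of $S_{a,s}$ and $S_{b,s}$ satisfies $D(s)-\E D(s-S_s)=o(1/T)$. For $s<t-\sqrt T$ take $S_s=S_{a,s}$, for which this difference is $O(1)$. Lemma \ref{lem:avg} now applies with $\delta=o(1/T)+O(e^{-\theta\sqrt T})$. Integrating its conclusion against the law of $S_{i,t}$ gives $U_i(t)=o(1/T)$ for both types, which proves \eqref{eq:local}.

\smallskip\noindent\emph{Step 4: comparing the types.}
By \eqref{eq:R}, $R(\tau)-R(1)=O(1/T)$. Hence $h_i^0(R(\tau))=h_i^0(R(1))+h_i'(r)(R(\tau)-R(1))+o(1/T)$. Substituting in \eqref{eq:local}, the dependence on $R(\tau)$ cancels in the following difference:
\begin{equation}\label{eq:Z}
T\Big(\frac{w_a(\tau T)-C_a}{h_a'(r)}-\frac{w_b(\tau T)-C_b}{h_b'(r)}\Big)=Z(\tau)-\ell+o(1),\qquad Z=\frac{J_a}{h_a'(r)}-\frac{J_b}{h_b'(r)} .
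\end{equation}
The number $\ell$ may depend on $T$ and on the equilibrium, but not on $\tau$. Type $a$ does not arrive where the left side is positive, and type $b$ does not arrive where it is negative.

\smallskip\noindent\emph{Step 5: the choice of $Y$.}
Let $g_i=1/\chi_i-r$, so that $h_i'(r)=\E X_0^2/(2g_i^2)$. If $Y$ is exponential with rate $y$, then
\[
\frac{J_i(\tau)}{h_i'(r)}=\frac{2r(1-r\chi_i)}{y^2\,\E X_0^2}\big(1-e^{-yg_i\tau}\big).
\]
So $Z$ is a constant plus a positive multiple of $e^{-x\tau}-ce^{-\vartheta x\tau}$, where
\[
x=yg_b,\qquad c=\frac{1-r}{1-r\beta}\in(0,1),\qquad \vartheta=\frac{g_a}{g_b}\in(0,1).
\]
Since $Z$ is linear in the law of $Y$, every function in Lemma \ref{lem:cone} is a constant plus a positive multiple of $Z$ for some finite mixture $Y$.

Let $0<\eta<\varepsilon/6$. Choose a finite union of intervals $B\subset[0,1]$ with $|B|=\alpha_a$ and $|\int_0^\tau(\mathbf 1_B-\varphi)|\le\eta$ for all $\tau$. Let $N$ be a finite union of intervals, of measure at most $\eta$, which contains $[0,\tau_0]$ for some $\tau_0>0$ and a neighborhood of each endpoint of $B$. Some continuous function equals $-1$ on $B\setminus N$ and $1$ on $B^c\setminus N$. By Lemma \ref{lem:cone} we can therefore choose $Y$ so that
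\[
\sup_{B\setminus N}Z<\inf_{B^c\setminus N}Z .
\]
Whatever the value of $\ell$, \eqref{eq:Z} shows that for large $T$ either type $a$ does not arrive in $T(B^c\setminus N)$, or type $b$ does not arrive in $T(B\setminus N)$.

By \eqref{eq:env}, every sequence of equilibria with $T\to\infty$ has a subsequence converging to a share function $\tilde\varphi$. Either $\tilde\varphi=0$ almost everywhere on $B^c\setminus N$, or $\tilde\varphi=1$ almost everywhere on $B\setminus N$. As $\int\tilde\varphi=|B|$, both cases give $\int|\tilde\varphi-\mathbf 1_B|\le2\eta$. Hence $\limsup\dist(F,\varphi)\le6\eta<\varepsilon$.
\end{proof}

The distribution in Theorem \ref{thm:any} changes with $T$ and $\varphi$. In fact one fixed distribution can produce all the patterns. Let $\mathcal G$ be the set of distributions on $(0,\infty)$ with mean one and finite variance, with the Wasserstein-2 metric. It is a $G_\delta$ subset of the complete space of such distributions on $[0,\infty)$, so Baire's theorem applies to it.

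\begin{theorem}\label{thm:generic}
Fix $\beta,r,\alpha_a\in(0,1)$. There is a dense $G_\delta$ set of distributions $G\in\mathcal G$ with the following property. For every share function $\varphi$ there is a sequence $T_n\to\infty$ along which $\dist(F,\varphi)\to0$, uniformly over the equilibria $F$.
\end{theorem}
\begin{proof}
Let $\mathcal U_{\varphi,n}$ be the set of $G$ for which, for some $T\ge n$, every equilibrium has $\dist(F,\varphi)<1/n$. Distributions with unbounded support and a finite exponential moment are dense in $\mathcal G$, and $X\to X_0$ in this metric in Theorem \ref{thm:any}. So $\mathcal U_{\varphi,n}$ is dense.

It is also open. Fix $T$, and let $F^k$ be equilibria for distributions $G_k\to G$, with $\dist(F^k,\varphi)\ge1/n$. By Lemma \ref{lem:structure} the cdfs are uniformly Lipschitz on $[0,T]$, so a subsequence converges uniformly. The waiting times then converge uniformly as well. The limit is an equilibrium for $G$ at distance at least $1/n$ from $\varphi$.

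Now intersect the sets $\mathcal U_{\varphi,n}$ over all $n$ and over a countable $L^1$-dense family of share functions.
\end{proof}

Together with Lemma \ref{lem:bounds}(iii), this determines the limit points for generic $G$. The total arrival rate is constant, and there is no other restriction.

\section{Deterministic service times}\label{sec:det}

We now let $X\equiv1$, which is the second example in \cite[Section 2]{RS}. Here the types alternate without any tuning of the distribution. The reason is that, at low loads, the equilibrium arrival rate oscillates as it settles down, and the types respond to this oscillation with different lags.

A job that arrived at time $s$ has at least $(\chi_i-(t-s))^+$ work left at time $t$. For $t\in(t_0,T]$, some type therefore satisfies $\chi_im/2\ge w_i(t)\ge\frac12\chi_iA[t-\beta/2,t]$. Together with Lemma \ref{lem:bounds}(i), this gives for $r<1$
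\begin{equation}\label{eq:window}
A[t-\beta/2,t]\le m\quad\text{for all }t,\qquad m\le\frac r{1-r}.
\end{equation}

\subsection{Close speeds at a fixed load}

The roots of $s=1-e^{-s}$ are the numbers $1+W(-1/e)$, where $W$ ranges over the branches of the Lambert function \cite{CGHJK}. Let $s_1=-\sigma+\mathrm i\omega$ be the root with $\omega>0$ and the largest real part. Numerically $\sigma\approx2.09$ and $\omega\approx7.46$.

\begin{lemma}\label{lem:renewal}
Let $f=\mathbf 1_{[0,1]}$ and $\varrho=\sum_{n\ge1}f^{*n}$. Then $\sigma>0$, and for some $\gamma>\sigma$,
\[
\varrho(t)=2+2\re e^{s_1t}+O(e^{-\gamma t}),\qquad t\ge0 .
\]
Moreover $\int_0^1e^{-s_1v}\dd v=\int_0^1ve^{-s_1v}\dd v=1$.
\end{lemma}
\begin{proof}
The transform $\hat f(s)=(1-e^{-s})/s$ has modulus less than one for $\re s\ge0$, $s\ne0$, and exceeds one for real $s<0$. So the nonzero roots are nonreal and have negative real parts. They satisfy $|1-s|=e^{-\re s}$. Hence each right half-plane contains finitely many of them, and each vertical line at most one conjugate pair. At a nonzero root, $-\hat f'(s)=(\hat f(s)-e^{-s})/s=1$, while $-\hat f'(0)=1/2$. The transform of $\varrho-f$ is $\hat f^2/(1-\hat f)$, which is $O(|s|^{-2})$ at infinity in vertical strips. Move the inversion contour past the poles $0,s_1,\bar s_1$, whose residues are $2,1,1$.
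\end{proof}

For the rest of this subsection assume that $1-\delta<\beta<1$, $r<\delta\le1/2$ and $T\ge2$. Here $o(1)$ denotes a quantity that tends to zero as $\delta\to0$, uniformly in $T$, $t$, $\alpha_a$ and the equilibrium. The letter $K$ denotes absolute constants. Set $\Lambda=0$ on $(-\infty,t_0]$ and define
\[
R=2\int(1-(T-s))^+A(\mathrm ds),\qquad u=\frac{\Lambda-R}m,\qquad N(t)^2=e^{-2\gamma t}+\int_{-\infty}^te^{-2\gamma(t-s)}u(s)^2\dd s .
\]
By \eqref{eq:window}, $R\le8m$ and $m=o(1)$. The next lemma linearizes the queue with an error that is small relative to $N(t)$, however small $N(t)$ has become. It is proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:linear}
For small $\delta$ we have $d_i\le Km$ on $[0,T]$. For $1<t\le T$,
\begin{align}
\frac{d_i(t)-R}m&=\frac1{\chi_i}\int_0^{\chi_i}u(t-v)\dd v+o(1)N(t),\label{eq:lind}\\
\frac{w_i(t)-h_i(R)}m&=\int_0^{\chi_i}(\chi_i-v)u(t-v)\dd v+\rho_i(t),\label{eq:linw}
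\end{align}
where $\rho_i(t)=o(1)N(t)$ and $\rho_a(t)-\rho_b(t)=(1-\beta)o(1)N(t)$.
\end{lemma}

Let $\varphi^*$ be the share function that equals $1/2$ on $[0,2\alpha]$, and afterwards equals $1$ if $\alpha_a>1/2$ and $0$ if $\alpha_a<1/2$.

\begin{theorem}\label{thm:det}
Let $X\equiv1$. For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds whenever $1-\delta<\beta<1$, $0<r<\delta$ and $\alpha_a\in(0,1)$. For all large $T$, every equilibrium has at least
\[
(1-\varepsilon)\,\frac{2\omega}\pi\,\alpha T
\]
phases, and satisfies $\dist(F,\varphi^*)<\varepsilon$.
\end{theorem}

\begin{remark}
Since $T=\lambda/r$, the bound is linear in the population, with $2\omega/\pi\approx4.75$. For populations of equal size, the two types share almost all of the acceptance period in nearly equal proportions on the fluid scale.
\end{remark}

\begin{proof}
\emph{Step 1: a renewal equation.}
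Define the signed measure $y=(A-f*A)/m$ on $[0,T]$, so that $A/m=y+\varrho*y$. Its density for $t>0$ is $y(t)=(\Lambda(t)-A[t-1,t])/m$. Since $\Lambda\in\{d_a,d_b\}$ after $t_0$, and $\beta^{-1}\mathbf 1_{[0,\beta]}\to f$ in $L^2$, \eqref{eq:lind} gives
\begin{equation}\label{eq:y}
y(t)=o(1)N(t),\qquad\text{for almost every } t\in(1,T],
\end{equation}
once we know that $t_0\le1$. For $t<\beta$ no job has finished, so $d_i(t)=(1-e^{-A(t)})/\chi_i=(1+o(1))A(t)$. Hence \eqref{eq:fix} gives $t_0=1/2+o(1)$, and $y(t)=o(1)$ on $(t_0,\beta)$. Also $y(t)=-1$ on $(0,t_0)$, and $|y(t)|\le K$ on $(\beta,1)$. So the restriction of $y$ to $[0,1]$ tends in total variation to a unit atom at $0$ minus Lebesgue measure on $(0,1/2)$.

Put
\[
\xi(t)=2y([0,t])-\frac Rm,\qquad \zeta(t)=\int_{[0,t]}e^{s_1(t-s)}y(\mathrm ds).
\]
Then $\xi'=2y$ and $\zeta'=s_1\zeta+y$. We have $m\,y([0,T])=\int(1-(T-s))^+A(\mathrm ds)$, so our choice of $R$ gives $\xi(T)=0$. Using $s_1=1-e^{-s_1}$,
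\[
e^{-s_1}\zeta(1)=1-\frac{1-e^{-s_1/2}}{s_1}+o(1)=\frac{e^{-s_1/2}-e^{-s_1}}{s_1}+o(1).
\]
The limit is nonzero because $\re s_1\ne0$. Thus the opening crowd excites the oscillating mode. By Lemma \ref{lem:renewal}, for $t>1$,
\begin{equation}\label{eq:u}
u(t)=\xi(t)+2\re\zeta(t)+y(t)+O\Big(e^{-\gamma t}+\int_1^te^{-\gamma(t-s)}|y(s)|\dd s\Big).
\end{equation}

\smallskip\noindent\emph{Step 2: the two modes control $u$.}
Let $H=|\xi|+|\zeta|$ and $\sigma'=(\sigma+\gamma)/2$. We claim that $N\le K_*H$ on $[1,T]$ for an absolute constant $K_*$. At $t=1$ this holds with strict inequality for large $K_*$, since $N(1)\le K$ and $H(1)\ge1/K$.

Suppose that it holds on $[1,t]$. There $|y|\le o(1)K_*H$ by \eqref{eq:y}. So, if $\delta$ is small in terms of $K_*$,
\[
H'\ge-\sigma H-3|y|\ge-\sigma'H .
\]
Thus $e^{\sigma's}H(s)$ is nondecreasing on $[1,t]$, and in particular $e^{-\sigma's}\le KH(s)$. Since $\sigma'<\gamma$, \eqref{eq:u} gives $|u(s)|\le(K+o(1)K_*)H(s)$ on $(1,t]$. The definition of $N$ then gives $N(t)\le(K+o(1)K_*)H(t)$, where $K$ does not depend on $K_*$. For large $K_*$ and small $\delta$ this is strictly less than $K_*H(t)$. As $N$ and $H$ are continuous, the claim follows. We have also shown that $H(t)\ge e^{-\sigma't}/K$.

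\smallskip\noindent\emph{Step 3: the oscillating mode dominates.}
Fix $\eta\in(0,1)$ and let $\psi=|\xi|-\eta|\zeta|$. Where $\psi\le0$ we have $0<H\le2|\zeta|$, and so for small $\delta$
\[
\psi'\ge\eta\sigma|\zeta|-3|y|>0 .
\]
Also $\psi(T)<0$, because $\xi(T)=0$. If $\psi$ had a last zero in $[1,T)$, it would increase from there to $T$, which is impossible. So $\psi<0$ on $[1,T]$. Since $\eta$ was arbitrary, $\xi=o(1)|\zeta|$. With Step 2 and \eqref{eq:u} we obtain $N\le K|\zeta|$ and
\begin{equation}\label{eq:mode}
\frac{\zeta'}\zeta=s_1+o(1),\qquad u(t)=2\re\zeta(t)+\big(o(1)+O(e^{-(\gamma-\sigma')t})\big)|\zeta(t)| .
\end{equation}

\smallskip\noindent\emph{Step 4: comparing the types.}
Let
\[
z(t)=\frac{(w_a(t)-C_a)-\beta^{-2}(w_b(t)-C_b)}{m(1-\beta)} .
\]
Only type $b$ arrives where $z>0$, and only type $a$ where $z<0$. As $\beta\to1$,
\[
\frac{(1-v)^+-\beta^{-2}(\beta-v)^+}{1-\beta}\to2v-1\qquad\text{in }L^2[0,1].
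\]
So \eqref{eq:linw} gives $z(t)=\ell+\int_0^1(2v-1)u(t-v)\dd v+o(1)N(t)$, where $\ell$ does not depend on $t$. By \eqref{eq:mode}, $\zeta(t-v)=\zeta(t)(e^{-s_1v}+o(1))$ for $t>2$ and $v\in[0,1]$. By Lemma \ref{lem:renewal}, $\int_0^1(2v-1)e^{-s_1v}\dd v=1$. Hence
\begin{equation}\label{eq:z}
z(t)=\ell+2\re\zeta(t)+\big(o(1)+O(e^{-(\gamma-\sigma')t})\big)|\zeta(t)|,\qquad t>2 .
\end{equation}

\smallskip\noindent\emph{Step 5: counting.}
Fix a small $\eta>0$. Take $\delta$ so small that $\arg\zeta$ increases at a rate between $(1-\eta)\omega$ and $(1+\eta)\omega$, and $\log|\zeta|$ decreases at rate at least $\sigma/2$. Decreasing $\delta$ further, we can choose $K_\eta\ge2$ such that the error in \eqref{eq:z} is at most $\eta|\zeta|$ for $t\ge K_\eta$, and $e^{-\sigma K_\eta/2}\le\eta/3$.

Let $t_*$ be the last time in $[1,T]$ at which $\eta|\zeta|\ge|\ell|$, or $t_*=1$ if there is none. On $[K_\eta,t_*]$ we have $|z-2\re\zeta|\le2\eta|\zeta|$. So only type $b$ arrives where $\cos\arg\zeta>\eta$, and only type $a$ where $\cos\arg\zeta<-\eta$. Since $\Lambda>0$, there are at least
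\begin{equation}\label{eq:count}
(1-\eta)\frac\omega\pi(t_*-K_\eta)-2
\end{equation}
phases. After $t_*+K_\eta$ we have $3|\zeta|\le|\ell|$, so $z$ has a constant sign and one type, say $j$, no longer arrives.

Now fix $r$ and $\beta$, and let $T\to\infty$. By \eqref{eq:mode}, $\Lambda(t)=R+O(e^{-\sigma t/2})$, and so $R\to r$. Write $\tau_*=t_*/T$. Up to terms that vanish as $T\to\infty$, both types satisfy
\[
\alpha_iF_i(\tau T)=\tau\big(\tfrac12+O(\eta)\big),\qquad\tau\le\tau_* .
\]
Thus $\alpha_j=\tau_*(\frac12+O(\eta))$, and the other proportion is at least $\tau_*(\frac12-O(\eta))$. It follows that $\tau_*=2\alpha(1+O(\eta))$, and \eqref{eq:count} gives the bound on the number of phases. Moreover, $\alpha_jF_j(\tau T)=\min\{\tau/2,\alpha\}+O(\eta)$. If $j$ is the minority, this says that $\dist(F,\varphi^*)=O(\eta)$. Otherwise $\alpha=\frac12-O(\eta)$, and the same conclusion holds. Choose $\eta$ small in terms of $\varepsilon$.
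\end{proof}

\subsection{Arbitrary speeds in light traffic}

The restriction on the speeds can be removed if the load may depend on $T$. The argument is different, and rests on the fact that convolutions commute.

\begin{theorem}\label{thm:light}
Let $X\equiv1$, and fix $\beta,\alpha_a\in(0,1)$ and $T\ge1$. There is $\lambda_0>0$ such that for $\lambda<\lambda_0$ every equilibrium has at least $\alpha\beta T/18-1$ phases.
\end{theorem}
\begin{proof}
It suffices to show that every sequence of equilibria with $\lambda\to0$ has a subsequence along which the bound holds. By \eqref{eq:window}, $\lambda=O(m)$. Hence $\Lambda\le\lambda/\beta=O(m)$, and
\[
w_i(t)=\int_{[0,t]}(\chi_i-(t-s))^+A(\mathrm ds)+O(m^2),\qquad t>0 .
\]
Applying \eqref{eq:fix} to a type that uses the opening shows that $t_0\le3/4$ for small $m$. Pass to a subsequence along which the cdf of $A/m$ converges uniformly to that of a measure $\bar A$, $t_0\to\bar t_0$, and $2C_i/(m\chi_i^2)\to R_i$. Note that $\max_iR_i>0$. Let $k_i(v)=2\chi_i^{-2}(\chi_i-v)^+$ for $v\ge0$, which is a probability density. Uniformly on $(0,T]$,
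\[
\frac{2(w_i-C_i)}{m\chi_i^2}\to x_i:=k_i*\bar A-R_i\ge0,
\]
and $\min\{x_a,x_b\}=0$ on $(\bar t_0,T]$. Label the types $j,j'$ so that $R_j\le R_{j'}$. Then
\begin{equation}\label{eq:commute}
k_{j'}*x_j-k_j*x_{j'}=R_{j'}-R_j\ge0\qquad\text{on }(1,T].
\end{equation}

We claim that $x_j$ does not vanish identically on any interval $[t_1,t_1+4]\subset[1,T]$. Suppose that it does. Then \eqref{eq:commute} forces $R_a=R_b=:\bar R>0$, and $x_a=x_b=0$ on $[t_1+1,t_1+4]$. Let $\Phi$ be a function on $(-\infty,T]$ with $\Phi''=\bar A-\bar R\dd t$. By Taylor's formula,
\[
\tfrac12\chi_i^2x_i(t)=P_i\Phi(t):=\Phi(t-\chi_i)-\Phi(t)+\chi_i\Phi'(t).
\]
Let $\tilde\Phi$ agree with $\Phi$ up to $t_2=t_1+4$, and continue it by the delay equation $P_a\tilde\Phi=0$. As $P_a$ and $P_b$ commute, $P_b\tilde\Phi$ solves the same delay equation after $t_1+2$, with zero initial data. So $P_a\tilde\Phi=P_b\tilde\Phi=0$ on $[t_1+1,\infty)$.

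The function $\tilde\Phi$ grows at most exponentially. Let $\hat\Phi$ be the Laplace transform of $\tilde\Phi(t_2+\cdot)$, and let $p(s)=e^{-s}-1+s$. For $\chi=1$ and $\chi=\beta$,
\[
p(\chi s)\hat\Phi(s)=\chi\Phi(t_2)-\int_{-\chi}^0e^{-s(v+\chi)}\Phi(t_2+v)\dd v ,
\]
and the right side is entire and of exponential type. The only common zero of $p(s)$ and $p(\beta s)$ is the double zero at $0$. Indeed, a nonzero root of $p$ has $|s|^2=e^q-1-q$ with $q=-2\re s>0$, and $e^{\beta q}-1-\beta q<\beta^2(e^q-1-q)$. Subtracting an affine function from $\Phi$ changes neither $\Phi''$ nor $P_i\Phi$, so we may assume that $\hat\Phi$ has no pole at $0$. Then $\hat\Phi$ is entire. By Lindel\"of's theorem, an entire quotient of functions of exponential type is of exponential type. Since $\hat\Phi$ is square integrable on a vertical line, the Paley--Wiener theorem shows that $\tilde\Phi$ vanishes for large $t$. Solving $P_a\tilde\Phi=0$ backwards gives $\Phi=0$ on $[t_1,t_2]$.

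So the zero set of $\Phi$ has positive measure. At almost every zero $t>\bar t_0$ we have $\Phi'(t)=0$ and $P_i\Phi(t)=0$ for some $i$. Hence $t-1$ or $t-\beta$ is also a zero. After finitely many such steps we find a set of zeros of positive measure in $(-\infty,\bar t_0]$. But on $(-\infty,0)$ and on $(0,\bar t_0)$ the function $\Phi$ is quadratic with $\Phi''=-\bar R\ne0$. This proves the claim.

Consider the windows $[1+4n,5+4n]$ that lie in $[1,T]$. Far enough along the subsequence, each contains an interval on which $w_j>C_j$, so each carries positive mass of type $j'$. A phase with positive mass of type $j$ therefore contains no whole window, and has length at most $8$. By \eqref{eq:window} its mass is at most $17m/\beta$. Type $j$ has mass at least $\alpha\lambda-m$ in $(0,T]$, and $\lambda/m\ge(1-r)T$. The number of phases is thus at least $(\alpha(1-r)T-1)\beta/17$, which exceeds $\alpha\beta T/18-1$ for $r\le1/18$.
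\end{proof}

\section{Simultaneous arrivals}\label{sec:overlap}

The preceding results allow the types to take turns, however quickly. We now show that they can also arrive at exactly the same times. Let $\beta=1/2$, $T=3/4$, and
\[
G(x)=\begin{cases}0,&x<3/4,\\ 1/(2\ln2),&3/4\le x<2\ln2,\\ e^{x/2}/(4\ln2),&2\ln2\le x\le3/2.\end{cases}
\]
Place the remaining mass $1-G(3/2)\approx0.236$ at the point $x_*\approx1.68$ that makes the mean equal to one. This point exceeds $3/2$, since otherwise the mean would be at most $\frac32-\frac3{8\ln2}<1$. Define
\[
A(t)=\ln\big(1+\max\{1,e^t/2\}\big),\quad0\le t\le T,\qquad\lambda=A(T).
\]

\begin{proposition}\label{prop:overlap}
Let $0<\lambda_b<\lambda-\ln2$. Every profile with $\lambda_aF_a+\lambda_bF_b=A$ and $F_b(0)=0$ is an equilibrium of this game. In particular, there is a continuum of equilibria in which both types have positive densities throughout $(\ln2,3/4)$.
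\end{proposition}
\begin{proof}
Here $m=t_0=\ln2$. Under belief $a$ no job finishes before $T$, so $d_a=1-e^{-A}$. This equals $1/2$ on $(0,t_0)$, and $e^t/(2+e^t)=A'(t)$ on $(t_0,T)$. By \eqref{eq:w}, $w_a$ decreases on $(0,t_0]$ to $m-t_0/2=m/2=w_a(0)$, and is constant afterwards.

Under belief $b$ every job lasts at least $3/8$. So two jobs cannot finish before $T$, and neither can a job that arrives after $t_0$. Hence, for $t<T$,
\[
\P(V_b(t)=0)=e^{-A(t)}\big(1+m\,G(2t)\big).
\]
On $(t_0,T)$ this gives $d_b(t)=2\big(1-\frac{1+e^t/4}{1+e^t/2}\big)=A'(t)$. Thus $w_b$ also decreases on $(0,t_0]$ and is constant afterwards. The busy probability is $1/2$ on $(0,3/8)$ and $1/4$ on $(3/8,t_0)$, so
\[
w_b(t_0)=\frac m4-\frac3{32}<\frac m4=w_b(0).
\]
Both types are therefore optimal throughout $[t_0,T]$, and type $a$ is also optimal at the opening.
\end{proof}

\section{Conclusion}\label{sec:conc}

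Knowing which customers believe in faster service is not enough to predict the order in which they arrive. Below load one, distributions arbitrarily close to exponential produce every order. With deterministic service at low loads, the number of phases is unbounded. Exact simultaneous arrivals are possible as well. A theorem on separation in the stochastic game must therefore restrict the service distribution or the load, and closeness to the exponential distribution in the first two moments and in total variation does not secure an order of arrival.

Our results concern exact equilibria. The differences in cost that determine the order are of size $1/T$ in Theorem \ref{thm:any} and decay exponentially in time in Theorem \ref{thm:det}, so customers who ignore small differences need not follow these patterns. We have not estimated the constants $\delta$ and $\lambda_0$, and we do not know whether the linear bound holds for every pair of speeds at a fixed small load. We have also not treated large overloaded systems. There the fluid model orders the types when both expect a queue \cite[Lemma 3]{RS}, but the order after the optimists' queue has emptied may again depend on the service distribution.

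\appendix

\section{Detailed proof of Lemma \ref{lem:avg}}\label{app:A}

We follow the weighted contraction method of \cite{HM}. Let $W(0)=0$ and $W(g)=M+e^{\gamma g}$ for $g>0$. The constants $L$, $M$ and $\theta$ will be chosen in this order, and $L$ is used below as a threshold. Put
\[
\Omega=\sup_{s'<s\le t}\frac{|D(s)-D(s')|}{W(s-s')\,e^{\theta(t-s)}} ,
\]
which is finite by the growth assumption. Given $s'<s\le t$, let $g=s-s'$. We move the two points to $s-S$ and $s'-S'$ as follows, and call their new distance $g'$.

If $g>L$, take $S=S_s$ and $S'=0$. The density bound gives $\E e^{-\gamma S}\le1-2\eta_1$ for a constant $\eta_1>0$. So, for large $L$,
\[
\E W(g')\le M+e^{\gamma g}\,\E e^{-\gamma S}+\E e^{\gamma S}\le M+(1-\eta_1)e^{\gamma g}\le\Big(1-\frac{\eta_1}{M+1}\Big)W(g).
\]

If $g\le L$, let $S$ and $S'$ have the laws of $S_s$ and $S_{s'}$. Both new points have density at least $c_1=c(L+1)$ on $(s'-1,s')$, so we can couple them to coincide with probability at least $c_1$. For large $M$,
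\[
\E W(g')\le(1-c_1)M+Ke^{\gamma L}\le(1-c_1/2)W(g).
\]

In both cases $\E W(g')\le(1-2\eta)W(g)$ for a constant $\eta>0$. Also $W(g')\le W(g)e^{\gamma(S+S')}$. By H\"older's inequality and the moment assumption, $\E[e^{\gamma(S+S')}(e^{\theta S}-1)]\le\eta$ for small $\theta$. Hence
\[
\E\big[W(g')e^{\theta S}\big]\le(1-\eta)W(g).
\]
The larger of the new points is at least $s-S$. Applying the hypothesis at $s$, and also at $s'$ when $g\le L$, we obtain
\[
|D(s)-D(s')|\le e^{\theta(t-s)}\Big(\delta(1+e^{\theta L})+\Omega(1-\eta)W(g)\Big).
\]
Since $W(g)\ge1$, this yields $\Omega\le\delta(1+e^{\theta L})/\eta$. Taking $s=t$ proves the lemma.\qed

\section{Detailed proof of Lemma \ref{lem:linear}}\label{app:B}

Apply \eqref{eq:pert} with $A'(\mathrm ds)=R\dd s$. Then $A-A'$ is $m$ times the sum of a unit atom at $0$ and $u(s)\dd s$. Under $A'$ the busy probability is $R\chi_i$ and the mean workload is $h_i(R)$. By \eqref{eq:window}, every intensity $vA+(1-v)A'$ gives mass at most $8mn$ to an interval of integer length $n$. We use the same arrivals for all service times $\chi\in(0,1]$, and write $Q[s,t]$ for their number in $[s,t]$. A Poisson variable with mean $x$ is at least $n$ with probability at most $(ex/n)^n$.

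If the queue with $\chi=1$ is nonempty at $s$, then $Q[s-n,s]\ge n$ for some $n\ge1$. This has probability at most $\sum_{n\ge1}(8em)^n\le Km$, which proves that $d_i\le Km$. Let $B_s$ be the event that this queue is nonempty at $s$, or that somebody arrives in $(s,s+1]$. Then $\bar\P(B_s)\le Km$. Outside $B_s$ an added job meets no other job, so for every $\chi\le1$,
\[
\Delta_sV(t)=(\chi-(t-s))^+,\qquad\Delta_s\mathbf 1(V(t)>0)=\mathbf 1(t-s<\chi).
\]
These expressions give the main terms of \eqref{eq:lind} and \eqref{eq:linw}. The atom does not contribute to them, since $t>1$. Call the differences between the true increments and these expressions the remainders. They are at most one in absolute value.

Let
\[
\Gamma=1+\max\{n\ge0:\ Q[t-n-1,t]+1\ge n\}\ \ge2 .
\]
The Poisson bound gives $\bar\E e^{8\gamma\Gamma}\le K$ for small $m$. With or without the added job, and for every $\chi\le1$, the supremum in \eqref{eq:V} can be restricted to starting times in $(t-\Gamma,t]$. This interval contains fewer than $\Gamma$ jobs, including the added one. It follows that the remainders vanish when $t-s\ge\Gamma$. It also follows that $V(t)$ is nondecreasing and $\Gamma$-Lipschitz in $\chi$. So the remainder for the workload is $(\Gamma+1)$-Lipschitz in $\chi$.

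The expected remainders are therefore bounded by
\[
\bar\E\big[(\Gamma+1)\mathbf 1(B_s)\mathbf 1(\Gamma>t-s)\big]\le K\sqrt m\,e^{-2\gamma(t-s)},
\]
where we used the Cauchy--Schwarz inequality. The difference between the expected workload remainders for $\chi=1$ and $\chi=\beta$ is bounded by $1-\beta$ times the same quantity. Finally, again by Cauchy--Schwarz,
\[
e^{-2\gamma t}+\int_{-\infty}^te^{-2\gamma(t-s)}|u(s)|\dd s\le KN(t).
\]
Integrating the remainders in \eqref{eq:pert} gives the stated bounds.\qed

\end{document}
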